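# Ensemble Diversity Beyond Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Wood et al. (2023) split the expected risk of an ensemble into noise, average bias, average variance and a label-free diversity. They assume that the loss already has an additive bias-variance decomposition, and Heskes (2025) showed that this leaves only Bregman divergences, up to a change of coordinates. We remove the assumption. In classification, an exact label-free decomposition exists for *every* continuous loss under which a confident mistake costs unboundedly more than a confident success. The loss need not be convex, smooth or proper, and the ensemble may have learned gates. For other losses we count the diversity statistics that must interact with the label. If a locally Lipschitz loss has rank $\rho$ and predictions have dimension $d$, every combiner needs at least $\rho-d$ of them. This number is attained for scalar predictions and for a broad class of vector regression losses. For $|y-q|^p$ it equals $p-2$ when $p$ is even. For every other $p\ge1$ it is infinite, and the least error achievable with $s$ statistics is of order $s^{-(p+1)}$.

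## 1 Introduction

Under squared loss, an averaging ensemble beats its average member by an amount that can be computed without the label (Krogh and Vedelsby, 1994). The main theorem of Wood et al. (2023, Theorem 5) extends this to every loss with an additive bias-variance decomposition, and identifies the amount as the ensemble's *diversity*.

**Motivation:** Many training losses fall outside that theorem, including hinge, focal, absolute and Huber losses. For these, Wood et al. give an identity between "effects", following James and Hastie (1997). Its terms are differences of risks, so they involve the label distribution. The identity does not say whether another combiner could remove this dependence, or how much of it must remain.

**Summary of our results:** We obtain decompositions of the form

$$\textbf{expected risk}=\textbf{noise}+\textbf{bias}+\textbf{variance}-\textbf{diversity}+(s\ \textbf{label-weighted terms}),$$

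and study the least possible $s$. The theorem of Wood et al. is one instance of $s=0$.

1. We have $s=0$ for every continuous classification loss satisfying one growth condition (Theorem 3).
2. Every combiner has $s\ge\rho-d$, and equality is attained in the main classification and regression settings (Theorem 6).
3. A label-free gain for one combiner and one ensemble size already forces the whole decomposition (Theorem 7).
4. For the power losses with $s=\infty$, we find the sharp order of approximation (Theorem 8).

## Notation

We fix a test input throughout. All identities may then be averaged over inputs.

| Symbol | Description |
|---|---|
| $\mathcal Y,\ \mathcal Q$ | Label set and prediction set, possibly different |
| $\ell:\mathcal Y\times\mathcal Q\to\mathbb R$ | Loss |
| $D$ | Training randomness, independent of the test label $Y$ |
| $R(q),\ R^*$ | Risk $\mathbb E_Y\ell(Y,q)$, and its infimum over $q$ |
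| $q_1,\dots,q_m$ | Member predictions, arbitrary functions of $D$ |
| $\bar q,\ \mathring q_i$ | Ensemble prediction, and centroid of member $i$ |
| $S_n$ | Probability simplex with $n+1$ vertices |

We call a loss *continuous*, or *locally Lipschitz*, if each function $\ell(y,\cdot)$ is.

## 2 Problem Statement: When is Diversity Free of the Label?

A *combiner* is any map $C:\mathcal Q^m\to\mathcal Q$, with $m\ge2$, such that $C(q,\dots,q)=q$. It need not be symmetric or continuous. Its *gain* on an ensemble $e=(q_1,\dots,q_m)$ is

$$G_e(y)=\frac1m\sum_{i=1}^m\ell(y,q_i)-\ell(y,C(e)).$$

**What should a solution provide?** It should find a combiner whose gain does not depend on $y$, together with a matching bias and variance. When none exists, it should measure the failure by a bound valid for all combiners.

**Known results for regression:** Bregman divergences give label-free variance and diversity (Pfau, 2013; Wood et al., 2023). Hansen and Heskes (2000) tied label-free variance to exponential families. Heskes (2025) considered continuous non-negative losses on $\mathcal Y=\mathcal Q$ that vanish exactly on the diagonal. He proved that, among these, only reparametrised Bregman divergences have the additive decomposition. He also discusses relaxing $\mathcal Y=\mathcal Q$, in particular for log-likelihoods.

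**Known results for classification:** The positive results go through proper scores (Buja et al., 2005; Gruber and Buettner, 2023). Neyman and Roughgarden (2021) show that a strictly proper score has a pool with label-free gain when its exposure map has convex range. Wood, Mu and Brown (2022) treat binary margin losses that are gradient-symmetric or have an invertible optimal link. For 0/1 loss, no combiner has a label-free gain (Wood et al., 2023, Theorem 10).

**Our approach:** A label-free gain is a system of equations for the ensemble prediction. We compare the number of independent equations with the number of unknowns. Fixed-point arguments turn this comparison into both existence theorems and lower bounds.

## 3 A Very Short Introduction to Centroids

For a loss that vanishes exactly on the diagonal, Wood et al. define the centroid of a random prediction by $\mathring q=\arg\min_z\mathbb E\,\ell(z,q)$. With a noiseless label, their hypothesis reads

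$$\mathbb E\,\ell(y,q)=\ell(y,\mathring q)+\mathbb E\,\ell(\mathring q,q).\tag{1}$$

This puts a prediction in the place of a label, which has no meaning for a multiclass hinge loss. However, subtracting (1) for two labels gives

$$\mathbb E\big[\ell(y,q)-\ell(y',q)\big]=\ell(y,\mathring q)-\ell(y',\mathring q).\tag{2}$$

Equation (2) makes sense for every loss, and we take it as our starting point. For proper scores it is the pooling equation of Neyman and Roughgarden (2021).

## 4 Diversity without the Bias-Variance Hypothesis

Proofs for this section are in Appendix A.

### 4.1 Links and the General Decomposition

**Definition 1 (Rank, centroid, link).** Let $\mathcal F$ be the space of functions on $\mathcal Q$ spanned by the constant $1$ and the *contrasts* $\ell(y,\cdot)-\ell(y',\cdot)$. The *rank* of the loss is $\rho=\dim\mathcal F-1$, possibly infinite.

Let $\mathcal W\subseteq\mathcal F$ be a subspace containing $1$. A *centroid* of a random prediction $q$ is a point $z\in\mathcal Q$ with $w(z)=\mathbb E\,w(q)$ for all $w\in\mathcal W$. We call $\mathcal W$ a *link* if every finitely supported $q$ has a centroid.

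If $\mathcal W$ is spanned by $1,f_1,\dots,f_n$, it is a link exactly when $f(\mathcal Q)\subseteq\mathbb R^n$ is convex. In that case every $q$ with $f(q)$ integrable has a centroid, because a convex subset of $\mathbb R^n$ contains the mean of every integrable law on it.

We allow *gates* $\alpha_i\ge0$ with $\sum_i\alpha_i=1$, which may depend on $D$ and on the input. Put $\pi_i=\mathbb E_D\alpha_i$ and discard members with $\pi_i=0$. We use two kinds of centroid:

- The ensemble prediction $\bar q$ is a centroid of the law $\sum_i\alpha_i\delta_{q_i}$.
- The point $\mathring q_i$ is a centroid of $q_i$ when the law of $D$ is reweighted by $\alpha_i/\pi_i$.

Ordinary ensembles have $\alpha_i=1/m$. We assume throughout this section that $\bar q$ is chosen measurably, and that $R^*$ and the expectations involved are finite. For an infinite-dimensional link we also assume that the $\mathring q_i$ exist, as Wood et al. do.

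**Theorem 2 (Bias-variance-diversity decomposition for a link).** *Let $\mathcal W$ be a link of finite codimension $s$ in $\mathcal F$. There are maps $h:\mathcal Q\to\mathbb R^{1+s}$ and $\kappa=(1,\kappa_1,\dots,\kappa_s):\mathcal Y\to\mathbb R^{1+s}$ such that, for every gated ensemble and every label distribution,*

$$\mathbb E_DR(\bar q)=\underbrace{R^*}_{\text{noise}}+\underbrace{\sum_i\pi_i\big(R(\mathring q_i)-R^*\big)}_{\text{average bias}}+\underbrace{\langle\mathbb E\kappa(Y),V\rangle}_{\text{average variance}}-\underbrace{\langle\mathbb E\kappa(Y),\Delta\rangle}_{\text{diversity}}.\tag{3}$$

*Here the vectors*

$$V=\mathbb E_D\sum_i\alpha_i\big(h(q_i)-h(\mathring q_i)\big),\qquad \Delta=\mathbb E_D\sum_i\alpha_i\big(h(q_i)-h(\bar q)\big)$$

*do not involve the label, and the diversity term equals $\mathbb E_D[\sum_i\alpha_iR(q_i)-R(\bar q)]$.*

*If $\mathcal F$ itself is a link, then $s=0$ and $\kappa=1$. Variance and diversity are then label-free scalars, and $h=\ell(y_0,\cdot)$ gives the same values for every choice of $y_0$.*

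**This contains the theorem of Wood et al.** Under their hypothesis, (2) shows that $\mathcal F$ is a link and that their centroids are centroids in our sense. With equal gates, (1) gives

$$V=\frac1m\sum_i\mathbb E_D\,\ell(\mathring q_i,q_i),\qquad\Delta=\mathbb E_D\,\frac1m\sum_i\ell(\bar q,q_i).$$

Their hypothesis applied to a constant prediction gives $R(\mathring q_i)-R^*=\ell(Y^*,\mathring q_i)$, where $Y^*$ is the Bayes prediction. So (3) agrees with their theorem term by term.

The algebra behind Theorem 2 is elementary. The real question is which links exist.

### 4.2 Which Classification Losses are Covered?

Let $\mathcal Y=\{1,\dots,k\}$, and let $H=\{u\in\mathbb R^k:\sum_cu_c=0\}$ be the space of centred scores. We call a loss *separating* if, for some continuous $\iota:H\to\mathcal Q$,

$$\max_{a,b:\ u_a\ge u_b}\big[\ell(b,\iota(u))-\ell(a,\iota(u))\big]\to\infty\qquad\text{as }\|u\|\to\infty.\tag{4}$$

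Usually $\iota$ is the identity or the softmax. It suffices that the lowest-scored class eventually costs far more than the highest-scored class.

**Theorem 3 (Label-free diversity for classification).** *For every continuous separating loss, $\mathcal F$ is a link and $\rho=k-1$. Hence (3) holds with label-free variance and label-free diversity, for every ensemble size and all gates.*

Taking $a\in\arg\max u$ and $b\in\arg\min u$ verifies (4) for each of the following.

- The Crammer–Singer hinge loss $\max_c(\mathbf 1[c\ne y]+q_c-q_y)$.
- Every loss $\sum_{c\ne y}\psi(q_c-q_y)$ with $\psi\ge0$ continuous, non-decreasing and unbounded. This includes the Weston–Watkins hinge, the exponential loss, and non-convex robust losses.
- Every loss $\varphi(q_y)$ on the open simplex, with $\varphi$ continuous on $(0,1]$ and $\varphi(0+)=\infty$. This includes the focal loss.
- Any of these plus an arbitrary bounded continuous function of $(y,q)$.

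By the last item, the existence of an exact decomposition survives every bounded continuous change to these losses.

**Examples.** For $y=\pm1$, the hinge loss is

$$(1-yq)_+=\max(1,|f(q)|)-yf(q),\qquad f(q)=\tfrac12\big[(1+q)_+-(1-q)_+\big].$$

The combiner averages $f$, and the gain is $\sum_i\alpha_i\max(1,|f(q_i)|)-\max(1,|f(\bar q)|)$. The members $3$ and $0$ combine to $\bar q=1$, which gains $1/2$ for either label. Their arithmetic mean gains $1/2$ for one label and $0$ for the other.

For $\varphi(q_y)$ with $\varphi$ strictly decreasing, the combiner is $\bar q_c=\varphi^{-1}\big(\sum_i\alpha_i\varphi(q_{i,c})-\delta\big)$. The scalar $\delta$ normalises $\bar q$ and is itself the gain. The choice $\varphi=-\ln$ returns the normalised geometric mean.

**Is diversity non-negative?** Not for every loss. Under $\sqrt{(1-yq)_+}$, the members $\pm1$ have centroid $0$ and gain $1/\sqrt2-1$. The prediction $0$ is therefore Bayes-optimal for no label distribution. So Theorem 3 reaches losses that are not proper in any coordinates. For the usual convex losses, the familiar sign returns.

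**Proposition 4 (Sign and optimality).** *Suppose that $\mathcal F$ is a link, and that no prediction is strictly better than another for every label. Then $\bar q$ maximises the worst-case gain $\inf_y[\sum_i\alpha_i\ell(y,q_i)-\ell(y,z)]$ over $z\in\mathcal Q$. If also $\mathcal Q\subseteq\mathbb R^d$ is convex, each $\ell(y,\cdot)$ is convex and the $q_i$ are integrable, then $V\ge0$ and $\Delta\ge0$. All conditions on the loss hold for both hinge losses, the exponential loss and the focal loss.*

### 4.3 Summary

With finitely many labels, continuity and (4) can replace the bias-variance hypothesis. Convexity is used only to fix the sign of the terms.

## 5 How Much Must Diversity Depend on the Label?

Proofs for this section are in Appendix B.

### 5.1 A Dimension Count

To show that Theorem 2 is optimal, we compare it with a much wider class of formulas. For a finitely supported law $P$ on $\mathcal Q^m$, write $G_P=\mathbb E_{e\sim P}G_e$. A *statistic* is a map $P\mapsto T(P)\in\mathbb R^s$ that is continuous in the probabilities on each fixed finite set of ensembles. Without some continuity, a single real number could encode all of $P$.

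**Definition 5 (Label dependence).** Let $s(\ell,C)$ be the least $s$ for which

$$G_P(y)=\Delta_0(P)+\Gamma\big(y,T(P)\big)\qquad\text{for all }P,\ y,\tag{5}$$

where $T$ is a statistic in $\mathbb R^s$ and $\Delta_0,\Gamma$ are arbitrary functions. If there is no such $s$, put $s(\ell,C)=\infty$.

Unanimous ensembles have zero gain, so $s(\ell,C)=0$ says exactly that the gain is label-free.

**Theorem 6 (Rank minus dimension).** *Let $m\ge2$. In (a) and (b), let $\ell$ be continuous and let $\mathcal Q\subseteq\mathbb R^d$ be path-connected.*

*(a) If $\ell$ is locally Lipschitz, every combiner satisfies $s(\ell,C)\ge\rho-d$. Without the Lipschitz condition, the same holds for every continuous combiner.*

*(b) Suppose that one of the following holds:*

- *(i) $d=1$ and $\rho\ge1$;*
- *(ii) $\mathcal Y=\mathcal Q=\mathbb R^d$, the loss is convex and differentiable in $y$, $\ell(q,q)=0$, and $\ell(0,q)/\|q\|\to\infty$ as $\|q\|\to\infty$;*
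- *(iii) $\ell$ is separating and $d=k-1$.*

*If $\rho<\infty$, there is a link of codimension $\rho-d$, so (3) holds with $s=\rho-d$. If $\ell$ is locally Lipschitz, then for finite or infinite $\rho$,*

$$\min_C\ s(\ell,C)=\rho-d.$$

*(c) If $\mathcal Q$ is finite, every combiner has $s(\ell,C)=\rho$.*

The answer does not depend on $m$: two members already need as many statistics as any larger ensemble. The ranks in the table are computed in Appendix B.3.

| Loss | $\rho$ | $d$ | $\min_Cs(\ell,C)$ |
|---|---|---|---|
| Squared, Poisson | $1$ | $1$ | $0$ |
| Hinge, exponential, focal ($k$ classes) | $k-1$ | $k-1$ | $0$ |
| $(y-q)^p$, $p$ even | $p-1$ | $1$ | $p-2$ |
| $\lVert y-q\rVert^4$ on $\mathbb R^d$ | $d(d+5)/2$ | $d$ | $d(d+3)/2$ |
| $\lvert y-q\rvert^p$ for other $p\ge1$, pinball, Huber | $\infty$ | $1$ | $\infty$ |
| 0/1 ($k$ classes) | $k-1$ | $0$ | $k-1$ |

The last row sharpens the impossibility theorem of Wood et al. from $s\ge1$ to $s=k-1$.

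### 5.2 When is the Count Zero?

Call a loss *identifiable* if $\ell(\cdot,q)-\ell(\cdot,q')$ is constant only when $q=q'$.

**Theorem 7 (Converse from one ensemble size).** *Let $\mathcal Y$ be any set, let $\mathcal Q\subseteq\mathbb R^d$ be non-empty, open and connected, and let $\ell$ be continuous and identifiable. The following are equivalent.*

*(a) For some $m\ge2$, some combiner has a label-free gain.*

*(b) $\mathcal F$ is a link, so that (3) holds with $s=0$ for all ensemble sizes and gates.*

*(c) $\ell(y,q)=A(y)+B(q)-\langle g(y),f(q)\rangle$ for some functions $A,B,g$ and a homeomorphism $f$ from $\mathcal Q$ onto an open convex subset of $\mathbb R^d$.*

Suppose that $\mathcal Y=\mathcal Q$ and that $\ell\ge0$ vanishes exactly on the diagonal. Then $q$ is the unique minimiser of $\ell(\cdot,q)$, so identifiability is automatic. Writing $\phi=B\circ f^{-1}$, condition (c) becomes

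$$\ell(y,q)=\phi(f(q))-\phi(f(y))-\langle g(y),f(q)-f(y)\rangle.$$

This is the Bregman form found by Heskes (2025), with $g(y)$ a subgradient of $\phi$ at $f(y)$. He assumes the full decomposition for all laws of labels and predictions. On open connected domains, Theorem 7 needs only two-member ensembles, with the combiner and the diversity term left unspecified.

### 5.3 What if the Rank is Infinite?

Let $\varepsilon_s(\ell,C)$ be the least uniform error in (5), that is,

$$\varepsilon_s(\ell,C)=\inf_{\Delta_0,\Gamma,T}\ \sup_{P,y}\ \big|G_P(y)-\Delta_0(P)-\Gamma(y,T(P))\big|,$$

where $T$ ranges over statistics in $\mathbb R^s$.

**Theorem 8 (Sharp rates).** *Let $\mathcal Y=\mathcal Q=[0,1]$ and $\ell(y,q)=|y-q|^p$, where $p\ge1$ is not an even integer. There are constants $c_p,c_p'>0$ such that, for every $m\ge2$, every combiner and every $s\ge1$,*

$$c_p\,s^{-(p+1)}\le\varepsilon_s(\ell,C)\le c_p'\,s^{-(p+1)}.$$

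*Moreover, $\varepsilon_s(\ell,C)=O(s^{-2})$, with an absolute constant, for every loss that is convex and 1-Lipschitz in $q\in[0,1]$.*

Up to a constant factor, the absolute loss is therefore the hardest convex Lipschitz loss.

### 5.4 Summary

Label dependence is forced when the loss has more independent contrasts than a prediction has coordinates. In the settings of Theorem 6(b), the excess is exactly the number of statistics required.

## 6 Discussion of Related Work

### 6.1 Origins of the ingredients

**Pooling.** The closest antecedent of Theorem 3 is Neyman and Roughgarden (2021). For strictly proper scores they give the convex-range criterion, the connectedness argument for two outcomes, and the max-min property. Definition 1, case (i) of Theorem 6 and Proposition 4 extend these ideas.

Some of our individual examples can also be approached through proper scores or convex duality. See Charoenphakdee et al. (2021) for the focal loss, and Duchi et al. (2018) for hinge-type losses. Theorem 3 shows that no such structure is needed.

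**Gates.** The weighted ambiguity identity goes back to Krogh and Vedelsby (1994), and Veselý and Jitaru (2026) apply it to mixtures of experts. Reweighting the law of $D$ is the device that Wood et al. (2023) use for weighted voting.

**Dimension.** The space $\mathcal F$ is analogous to the space of log-likelihood ratios in the theory of sufficient statistics (Dynkin, 1951; Barndorff-Nielsen and Pedersen, 1968). That theory needs a regular statistic and a sample that is large relative to its dimension. Our bound allows discontinuous combiners and $m=2$, because a combiner can be iterated.

The rank of a loss also appears in surrogate design (Ramaswamy and Agarwal, 2016). Lemma 11 below is a relative of the theorem that sums of non-flat continua have interior (Banakh et al., 2019). Theorem 8 uses adaptive partitions in the manner of Birman and Solomyak (1967), and the topological approach to nonlinear widths of DeVore et al. (1989).

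### 6.2 Limitations and future work

The bound $\rho-d$ is not attained by every loss. A continuous strictly proper score on an open forecast domain has $\rho=d$. If its exposure has non-convex range, Theorem 7 still rules out a label-free gain. We do not determine the exact count for all such losses, nor the rates of Theorem 8 for vector predictions. We also make no claim that our combiners have the lowest risk on a given data set.

## 7 Conclusion

Label-free diversity requires the ensemble prediction to solve $\rho$ equations in $d$ unknowns. In score-based classification the two numbers agree, and a growth condition guarantees a solution. In regression, agreement forces the Bregman form. For the other regression losses of Theorem 6, exactly $\rho-d$ statistics must interact with the label under the best combiner.

## Appendix A. Proofs for Section 4

### A.1 Proof of Theorem 2

Fix $y_0$ and put $h_0=\ell(y_0,\cdot)$. Let $h_1,\dots,h_s$ be a basis of a complement of $\mathcal W$ in $\mathcal F$. Since $\ell(y,\cdot)-h_0\in\mathcal F$, we can write

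$$\ell(y,\cdot)=\langle\kappa(y),h\rangle+w_y,\qquad \kappa_0(y)=1,\quad w_y\in\mathcal W.\tag{6}$$

If $z$ is a centroid of $q$, the terms in $w_y$ cancel, and

$$\mathbb E\,\ell(y,q)-\ell(y,z)=\langle\kappa(y),\mathbb E\,h(q)-h(z)\rangle.\tag{7}$$

Apply (7) to $\sum_i\alpha_i\delta_{q_i}$ for each $D$, and average over $D$:

$$\mathbb E_D\sum_i\alpha_i\ell(y,q_i)-\mathbb E_D\ell(y,\bar q)=\langle\kappa(y),\Delta\rangle.$$

Apply (7) to $q_i$ under the reweighted law, multiply by $\pi_i$, and sum:

$$\mathbb E_D\sum_i\alpha_i\ell(y,q_i)-\sum_i\pi_i\ell(y,\mathring q_i)=\langle\kappa(y),V\rangle.$$

Subtract the first identity from the second and average over $Y$. Since $\sum_i\pi_i=1$, adding and subtracting $R^*$ gives (3). The same two identities give the remaining claims. ∎

### A.2 Proof of Theorem 3

We use a standard consequence of Brouwer's fixed-point theorem.

**Lemma 9.** *Let $g:\mathbb R^n\to\mathbb R^n$ be continuous. Suppose that, on some sphere $\|u\|=r>0$, $g(u)$ is never a negative multiple of $u$. Then $g$ has a zero.*

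*Proof.* Otherwise $u\mapsto-r\,g(u)/\|g(u)\|$ has a fixed point in the closed ball of radius $r$. That point lies on the sphere, and there $g(u)$ is a negative multiple of $u$. ∎

Define $f:\mathcal Q\to H$ by

$$f_a(q)=\frac1k\sum_c\ell(c,q)-\ell(a,q).$$

Each $f_a$ lies in $\mathcal F$, and $f_a-f_b=\ell(b,\cdot)-\ell(a,\cdot)$. So $1,f_1,\dots,f_k$ span $\mathcal F$.

Fix $\theta\in H$ and put $g(u)=f(\iota(u))-\theta$, a continuous map from $H$ to $H$. By (4), for every $u$ on a sufficiently large sphere there are $a,b$ with $u_a\ge u_b$ and

$$g_a(u)-g_b(u)=\ell(b,\iota(u))-\ell(a,\iota(u))-(\theta_a-\theta_b)>0.$$

If $g(u)$ were a negative multiple of $u$, the left side would be at most $0$. Lemma 9 therefore gives $\theta\in f(\mathcal Q)$. Hence $f(\mathcal Q)=H$, which is convex and has dimension $k-1$. ∎

### A.3 Proof of Proposition 4

Let $z$ be a centroid of $q$. By (7), $\ell(y,z)=\mathbb E\,\ell(y,q)-\delta$ for a number $\delta$ independent of $y$. A prediction whose worst-case gain exceeded $\delta$ would beat $z$ for every label, which is excluded.

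In the convex case, $\delta<0$ would give $\ell(y,\mathbb Eq)\le\mathbb E\,\ell(y,q)<\ell(y,z)$ for every $y$, which is also excluded. So $\delta\ge0$. Both $V$ and $\Delta$ are averages of such numbers.

It remains to check the examples. Let $z,z'$ be two predictions.

The hinge and exponential losses are convex, and are non-decreasing in the differences $q_c-q_y$. If $y$ minimises $z'_y-z_y$, then $z'_c-z'_y\ge z_c-z_y$ for all $c$. Hence $\ell(y,z')\ge\ell(y,z)$.

The focal loss with parameter $\gamma\ge0$ has

$$\varphi(t)=-(1-t)^\gamma\ln t=\sum_{n\ge1}\frac{(1-t)^{n+\gamma}}n,$$

which is convex and decreasing. Some $y$ has $z'_y\le z_y$, and then $\ell(y,z')\ge\ell(y,z)$. ∎

## Appendix B. Proofs for Section 5

Besides Brouwer's theorem, we use these classical results.

- **Invariance of domain.** If a non-empty open subset of $\mathbb R^n$ injects continuously into $\mathbb R^s$, then $n\le s$. If $n=s$, the map is a homeomorphism onto an open set.
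- **Sum theorem** (Hurewicz and Wallman, 1941, Chapters III–IV). If a separable metric space is a countable union of closed sets, each homeomorphic to a subset of $\mathbb R^d$, then its dimension is at most $d$.
- **Unstable values** (ibid., Theorem VI 1). If a compact metric space has dimension less than $n$, every continuous map from it to $\mathbb R^n$ can be uniformly approximated by continuous maps that omit a prescribed point.
- **Topological Radon theorem** (Bajmóczy and Bárány, 1979). Every continuous map $S_{s+1}\to\mathbb R^s$ takes the same value at two points with disjoint supports.

### B.1 Two Lemmas

For $e=(q_1,\dots,q_m)$ and a function $w$ on $\mathcal Q$, put

$$\Lambda_e(w)=\frac1m\sum_iw(q_i)-w(C(e)),\qquad\mathcal W_C=\{w\in\mathcal F:\Lambda_e(w)=0\text{ for all }e\}.$$

**Lemma 10.** *$s(\ell,C)$ equals the codimension of $\mathcal W_C$ in $\mathcal F$.*

*Proof.* Suppose that the codimension is $s<\infty$. Write the loss as in (6), with $\mathcal W_C$ in place of $\mathcal W$. Then

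$$G_P(y)=\mathbb E_P\Lambda_e(h_0)+\sum_{j=1}^s\kappa_j(y)\,\mathbb E_P\Lambda_e(h_j),$$

which has the form (5).

Conversely, suppose that the codimension is at least $n$ and that (5) holds with $T$ in $\mathbb R^s$. There are ensembles $e_1,\dots,e_n$ whose functionals $\Lambda_{e_j}$ are linearly independent on $\mathcal F$. Let $e_0$ be unanimous, so that $\Lambda_{e_0}=0$. For $t\in S_n$ put $P_t=\sum_jt_j\delta_{e_j}$.

By (5), $T(P_t)$ determines every difference $G_{P_t}(y)-G_{P_t}(y')$. These differences are the values of $\sum_jt_j\Lambda_{e_j}$ on the contrasts, and this functional vanishes on constants. So $T(P_t)$ determines the functional on $\mathcal F$, and hence determines $t$. Thus $t\mapsto T(P_t)$ is a continuous injection, and $n\le s$. ∎

**Lemma 11.** *Let $\mathcal Q$ be path-connected. Let $f:\mathcal Q\to\mathbb R^n$ be continuous, with $1,f_1,\dots,f_n$ linearly independent. For all large $M$ there are a continuous map $\sigma:S_n\to\mathcal Q^M$ and a non-empty open set $U\subseteq\mathbb R^n$ with the following property. Every continuous map $S_n\to\mathbb R^n$ that is uniformly close enough to*

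$$\Psi(t)=\frac1M\sum_{i=1}^Mf(\sigma_i(t))$$

*has $U$ in its image.*

*Proof.* Choose $x_0,\dots,x_n$ with affinely independent images. Using barycentric coordinates, identify $\mathbb R^n$ with the hyperplane $\sum_{j=0}^nt_j=1$, so that the $f(x_j)$ are the vertices of $S_n$. Take a path $\gamma:[0,n]\to\mathcal Q$ with $\gamma(j)=x_j$. Let $b$ be the sup-norm diameter of the image of $f\circ\gamma$.

For $t\in S_n$ and $v\in[0,1]$, let

$$\chi_t(v)=\#\{1\le j\le n:t_0+\dots+t_{j-1}\le v\}.$$

This step function equals $j$ on an interval of length $t_j$. Hence $t=\int_0^1f(\gamma(\chi_t(v)))\,dv$. Define

$$\sigma_i(t)=\gamma\Big(M\int_{(i-1)/M}^{i/M}\chi_t(v)\,dv\Big),$$

which is continuous in $t$. The function $\chi_t$ is constant on the interior of all but at most $n$ of these $M$ intervals. Therefore $\|\Psi(t)-t\|_\infty\le nb/M$.

Put $\epsilon=1/(4n+4)$ and take $M\ge nb/\epsilon$. Let $U$ consist of the points of the hyperplane whose coordinates all exceed $2\epsilon$. Suppose that $\Psi'$ is continuous and within $\epsilon$ of $\Psi$, and let $a\in U$. Then $t\mapsto a+t-\Psi'(t)$ maps $S_n$ into itself. At a fixed point, $\Psi'(t)=a$. ∎

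### B.2 Proof of Theorem 6

**(a)** Let $1,f_1,\dots,f_n\in\mathcal W_C$ be linearly independent. By Lemma 10, it suffices to show that $n\le d$.

Take $M=m^j$ large enough for Lemma 11. Apply $C$ along a complete $m$-ary tree of depth $j$, giving a map $C_j:\mathcal Q^M\to\mathcal Q$. By induction on $j$,

$$w\big(C_j(q_1,\dots,q_M)\big)=\frac1M\sum_iw(q_i)\qquad\text{for all }w\in\mathcal W_C.\tag{8}$$

So $z=C_j\circ\sigma$ satisfies $f\circ z=\Psi$, and $f(\mathcal Q)\supseteq U$.

If $\ell$ is locally Lipschitz, then so is $f$. A locally Lipschitz image of a subset of $\mathbb R^d$ is Lebesgue-null in $\mathbb R^n$ when $n>d$. Hence $n\le d$.

If instead $C$ is continuous, then $z$ is continuous and $z(S_n)$ is compact. Approximate $f$ uniformly on that set by a polynomial map $\tilde f:\mathbb R^d\to\mathbb R^n$. By Lemma 11, the image of $\tilde f\circ z$ contains $U$. The same measure argument, applied to $\tilde f$, gives $n\le d$.

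**(b)** Let $\rho<\infty$. In each case we find a link of dimension $d+1$.

In case (i), take any non-constant $f\in\mathcal F$. Its image is an interval, so $1$ and $f$ span a link.

In case (ii), put $f(q)=-\nabla_y\ell(0,q)$. Each coordinate is a pointwise limit of multiples of contrasts. A finite-dimensional function space is closed under pointwise limits, so the coordinates lie in $\mathcal F$ and are continuous. Convexity gives

$$0=\ell(q,q)\ge\ell(0,q)-\langle f(q),q\rangle.$$

For any $\theta\in\mathbb R^d$, it follows that $\langle f(q)-\theta,q\rangle\ge\ell(0,q)-\|\theta\|\|q\|>0$ on large spheres. By Lemma 9, $f$ is onto $\mathbb R^d$. So $1,f_1,\dots,f_d$ are independent and span a link.

Case (iii) is Theorem 3.

Now let $C$ return a centroid for this link, choosing the common value when the members agree. Then $\mathcal W_C$ contains the link, so $s(\ell,C)\le\rho-d$ by Lemma 10. For locally Lipschitz $\ell$, part (a) gives equality, and it also covers $\rho=\infty$.

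**(c)** Suppose that $w\in\mathcal W_C$ is not constant, and let $a<b$ be its two smallest values. Take $m-1$ members with value $a$ and one with value $b$. Then $w(C(e))$ lies strictly between $a$ and $b$, which is impossible. So $\mathcal W_C$ consists of the constants, and Lemma 10 applies. ∎

### B.3 The Ranks in the Table

For the Poisson loss, $\mathcal F$ is spanned by $1$ and $\ln q$. For even $p$, expanding $(y-q)^p-q^p$ in powers of $y$ shows that $\mathcal F$ consists of the polynomials of degree less than $p$. For 0/1 loss, $\mathcal F$ contains every function on the $k$ classes. The other classification losses are covered by Theorem 3.

For $\|y-q\|^4$, the parts of degree $1$, $2$ and $3$ in $y$ are

$$-4\|q\|^2\langle y,q\rangle,\qquad q^\top(4yy^\top+2\|y\|^2I)q,\qquad-4\|y\|^2\langle y,q\rangle.$$

They span spaces of dimensions $d$, $d(d+1)/2$ and $d$. The middle count holds because $S\mapsto4S+2\operatorname{tr}(S)I$ is invertible on symmetric matrices.

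The remaining losses have the form $\psi(y-q)$, where $\psi$ fails to be $C^\infty$ on a non-empty finite set. Distinct translates of $\psi$ are independent modulo constants, because the rightmost singularity in a combination cannot cancel. So $\rho=\infty$.

### B.4 Proof of Theorem 7

If (c) holds, every contrast is an affine function of $f$, and $f(\mathcal Q)$ is convex. This gives (b). Equation (7) shows that (b) implies (a).

Assume (a), so that $\mathcal W_C=\mathcal F$. Define

$$\Phi(q)=\big(\ell(y,q)-\ell(y_0,q)\big)_{y\in\mathcal Y}.$$

This is a continuous injection into $\mathbb R^{\mathcal Y}$ with the product topology.

*Step 1: $\rho\le d$.* Let $f$ consist of $n$ coordinates of $\Phi$, with $1,f_1,\dots,f_n$ independent. Take $M=m^j$, $\sigma$ and $U$ from Lemma 11. Put

$$\Xi=\frac1M\sum_i\Phi\circ\sigma_i,\qquad Z=\Xi(S_n).$$

The set $Z$ is a continuous Hausdorff image of a simplex, so it is compact and metrisable. By (8), $Z\subseteq\Phi(\mathcal Q)$.

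Write $\mathcal Q$ as a countable union of compact sets $K_r$. Each $Z\cap\Phi(K_r)$ is closed in $Z$ and homeomorphic to a subset of $K_r$. By the sum theorem, $\dim Z\le d$.

Let $\mathrm{pr}:Z\to\mathbb R^n$ select the chosen coordinates, so that $\mathrm{pr}\circ\Xi=\Psi$. By Lemma 11, no continuous map sufficiently close to $\mathrm{pr}$ omits a point of $U$. The theorem on unstable values gives $n\le\dim Z\le d$.

*Step 2: the representation.* Now take $n=\rho$. Every coordinate of $\Phi$ is then an affine function of $f$. This gives the formula in (c), with $B=\ell(y_0,\cdot)$, and shows that $f$ is injective. By invariance of domain, $\rho=d$ and $f$ is a homeomorphism onto an open set $\Omega$.

*Step 3: convexity.* By (8), $\Omega$ is closed under convex combinations with weights of the form $i/m^j$. Let $a,b\in\Omega$ and $\lambda\in[0,1]$. Choose such a weight $\lambda'$ so close to $\lambda$ that $v=(\lambda-\lambda')(a-b)$ satisfies $a+v,\,b+v\in\Omega$. Then

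$$\lambda a+(1-\lambda)b=\lambda'(a+v)+(1-\lambda')(b+v)\in\Omega.\qquad∎$$

### B.5 Proof of Theorem 8

Put $r=\lceil p\rceil+2$, taking $p=1$ for the convex Lipschitz claim. Implied constants depend only on $p$.

**Upper bound.** For a law $\mu$ on $[0,1]$, let $\tilde\mu$ be its equal mixture with the uniform law. Let $u$ be the quantile function of $\tilde\mu$. The distribution function of $\tilde\mu$ increases at rate at least $1/2$. Hence $u$ is 2-Lipschitz, and a uniform change of $\delta$ in that distribution function moves $u$ by at most $2\delta$.

For $j=1,\dots,n$, record the numbers

$$u(j/n)\qquad\text{and}\qquad\int_{(j-1)/n}^{j/n}u(v)^i\,dv\quad(1\le i<r).$$

These $nr$ numbers are continuous in the probabilities of $\mu$. They determine the intervals $I_j=[u((j-1)/n),u(j/n)]$, which have disjoint interiors and lengths at most $2/n$.

Fix $y$ and put $\varphi=\ell(y,\cdot)$. Let $E_j$ be the error of the best uniform approximation to $\varphi$ on $I_j$ by a polynomial of degree less than $r$. Substitute these polynomials in $\int\varphi\,d\tilde\mu=\int_0^1\varphi(u(v))\,dv$. The result depends only on $y$ and the recorded numbers, and its error is at most $\frac1n\sum_jE_j$.

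If $\varphi$ is convex and 1-Lipschitz, then $E_j$ is at most $|I_j|$ times the increase of its slope inside $I_j$. These increases sum to at most $2$, so $\sum_jE_j\le4/n$.

If $\varphi(q)=|y-q|^p$, we split the intervals into two groups.

- *Intervals at distance less than $2/n$ from $y$.* The derivative of order $\lceil p\rceil-1$ is Hölder with exponent $p-\lceil p\rceil+1$. Taylor's theorem gives $E_j=O(|I_j|^p)$. These intervals have total length at most $8/n$, and $p\ge1$, so they contribute $O(n^{-p})$.
- *Intervals at distance $\delta_j\ge2/n$.* Here $|y-q|\le2\delta_j$ on $I_j$, so
$$E_j=O\big(|I_j|^r\delta_j^{\,p-r}\big)=O\Big(n^{1-r}\int_{I_j}|y-q|^{p-r}dq\Big).$$
They contribute $O\big(n^{1-r}\int_{2/n}^\infty t^{p-r}dt\big)=O(n^{-p})$.

For both kinds of loss, $\int\varphi\,d\tilde\mu$ is therefore recovered to within $O(n^{-p-1})$.

Let $\mu$ be the law of a uniformly chosen member under $P$, and let $\nu$ be the law of $C(e)$. Then

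$$G_P(y)=2\int\varphi\,d\tilde\mu-2\int\varphi\,d\tilde\nu.$$

Record the numbers for both laws, with $n=\lfloor s/(2r)\rfloor$. This proves the upper bounds for $s\ge2r$. For smaller $s$, use $|G_P|\le1$.

**Lower bound.** We find $s+2$ ensembles whose mixtures have well-separated gains, whatever the combiner does.

*Step 1: local tests.* Let

$$K(t)=\sum_{i=0}^r(-1)^i\binom ri|t+t_0+i|^p.$$

With $t_0=0$ this function is not $C^\infty$ at $0$, because $p$ is not an even integer. So it is not identically zero, and we can fix $t_0$ with $\beta:=|K(0)|>0$. Since $K$ is an $r$-th difference and $r-p\ge2$, we have $|K(t)|=O((1+|t|)^{-2})$. Fix $L\ge|t_0|+r$ such that $|K(t)|\le\beta/12$ whenever $|t|\ge L/2$.

For an integer $J$, put $\eta=1/((2J+1)L)$ and $x_l=lL\eta$ for $1\le l\le2J$. At each grid point $x$, define

$$\tau_xF=\eta^{-p}\sum_{i=0}^r(-1)^i\binom riF\big(x+(t_0+i)\eta\big).$$

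All evaluation points lie in $[0,1]$. The functional $\tau_x$ annihilates constants, and

$$|\tau_xF|\le2^r\eta^{-p}\|F\|_\infty,\qquad\tau_x\,\ell(\cdot,q)=K\big((x-q)/\eta\big).$$

*Step 2: the ensembles.* For $1\le j\le J$, let $e_j$ have $\lfloor m/2\rfloor$ members at $x_{2j-1}$ and the rest at $x_{2j}$. Each point carries weight at least $1/3$. One of the two points, which we call $\xi_j$, is at distance at least $L\eta/2$ from $C(e_j)$. Put $N_{ij}=\tau_{\xi_i}G_{e_j}$. Then

$$|N_{jj}|\ge\frac\beta3-\frac{2\beta}{12}=\frac\beta6.$$

The points $\xi_i/\eta$ are at least $1$ apart. The decay of $K$ therefore gives $\sum_i|N_{ij}|\le b$ for all $j$, where $b\ge\beta$ depends only on $p$.

*Step 3: removing interference.* Keep each index independently with probability $\theta=\beta/(24b)$. The sum of $|N_{ij}|$ over kept pairs $i\ne j$ has expectation at most $\theta^2Jb$.

Delete each kept $i$ for which the sum of $|N_{ij}|$ over kept $j\ne i$ exceeds $\beta/12$. The expected number deleted is at most $12\theta^2Jb/\beta=\theta J/2$. So some outcome leaves at least $\theta J/2$ indices. Taking $J=\lceil2(s+2)/\theta\rceil$, we obtain a set $\mathcal I$ of $s+2$ indices with

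$$\sum_{j\in\mathcal I,\ j\ne i}|N_{ij}|\le\frac\beta{12}\qquad\text{for all }i\in\mathcal I.$$

*Step 4: two laws with the same statistic.* Suppose that $\Delta_0,\Gamma,T$ achieve error $\varepsilon$. By the topological Radon theorem, there are mixtures $P,P'$ of $\{e_j\}_{j\in\mathcal I}$ with disjoint supports and $T(P)=T(P')$. The function $F=G_P-G_{P'}$ is then within $2\varepsilon$ of the constant $\Delta_0(P)-\Delta_0(P')$.

Let $v$ be the difference of the two weight vectors, so that $\|v\|_1=2$. Let $i$ maximise $|v_i|$. Then

$$2^{r+1}\eta^{-p}\varepsilon\ \ge\ |\tau_{\xi_i}F|=\Big|\sum_{j\in\mathcal I}N_{ij}v_j\Big|\ \ge\ \frac\beta{12}|v_i|\ \ge\ \frac{\beta}{6(s+2)}.$$

Since $1/\eta=O(s)$, this gives $\varepsilon\ge c_p\,s^{-(p+1)}$. ∎
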